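# A Short Proof that Renamable Horn CNF Has No Polynomial Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the certificate complexity of Horn and renamable Horn expressions, which governs how many equivalence and membership queries are needed to learn them. Arias, Feigelson, Khardon, and Servedio showed that renamable Horn CNF over $n$ variables can require certificates of size $\frac13 2^{2n/3}$. The paper gives a simpler proof, based on one explicit 3-CNF and its subformulas. The proof also raises the bound to $2^{n-2}$, which is optimal up to a factor of four. The same authors' construction of polynomial certificates for Horn CNF receives a short self-contained proof as well.

## 1 Introduction

In exact learning (Angluin, 1988) an algorithm must identify an unknown formula by asking equivalence and membership queries. When hypotheses must come from the class being learned, polynomially many queries suffice exactly when the class has *polynomial certificates* (Hegedűs, 1995; Hellerstein et al., 1996). Informally, this means that if a function has no moderately short formula in the class, then a few of its values already rule out all the short ones.

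Arias, Feigelson, Khardon, and Servedio (2004; 2006), henceforth AFKS, studied certificates for several propositional classes. They constructed polynomial certificates for monotone, unate and Horn CNF, all of which were known to be learnable. They also settled a question of Feigelson (1998) by proving that renamable Horn CNF has no polynomial certificates. We take this result, their Theorem 8.4, as the main theorem. Theorem numbers and detailed comparisons refer to the 2004 report.

Their proof is the only one we know of. It starts by showing that a renamable Horn function can be oriented by one of its own models. It then shows that a certificate for a particular function must contain a suitable triple of assignments for every orientation. For this step a competing function is defined semantically, proved closed under oriented intersection, written as a DNF, multiplied out, and converted to renamable Horn form by a theorem of McKinsey (1943). Finally, triples are counted against orientations.

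This paper needs none of those steps. We write down a 3-CNF whose function is not renamable Horn. For each setting of its first $n-2$ variables, we keep the clauses which that setting satisfies. The resulting subformula is renamable Horn by inspection, and it differs from the whole formula only on extensions of the setting. A certificate must therefore extend all $2^{n-2}$ settings. The last step is the familiar argument from disjoint sets of disagreement. It goes back at least to Angluin (1988), and Back de Luca and Fountoulakis (2026) apply it to subcubes in their work on circuits. Our contribution is the formula and the family of subformulas that make this argument apply.

The other long proof of AFKS is the upper bound for Horn CNF, their Theorem 5.1, which uses saturation and derivation graphs. Shorter routes to that result are known. As we recall, the journal version replaces saturation by assignments that falsify exactly one clause of a non-redundant formula. Arias and Balcázar (2008; 2009) improved the certificates and obtained them from the canonical basis of Guigues and Duquenne (1986). Hellerstein and Kletenik (2013) give a closely related argument based on the learning algorithm of Angluin, Frazier, and Pitt (1992). Section 3 reaches essentially the certificate of Arias and Balcázar by a greedy choice, with no normal form and no analysis of a learning algorithm. There we claim only a shorter derivation. Section 4 proves the main theorem and can be read independently of Section 3. Neither proof relies on a cited result.

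## 2 Preliminaries

### 2.1 Representation Classes

An *assignment* is an element of $\{0,1\}^n$. We identify it with the set of variables it makes true, so that $\cap$ and $\subseteq$ apply to assignments. An assignment $w$ is *positive* for a boolean function $f$ if $f(w)=1$, and *negative* otherwise.

The *size* of a CNF is its number of clauses. A CNF is *Horn* if no clause has more than one positive literal. For a set of variables $u$ and a variable $v$, we write $u\to v$ for the clause $v\vee\bigvee_{t\in u}\bar t$. We write $u\to\texttt{false}$ for the possibly empty clause $\bigvee_{t\in u}\bar t$.

To *rename* a variable is to exchange it with its negation throughout a formula. This flips the corresponding bit in all satisfying assignments. A CNF is *renamable Horn* if renaming some of its variables makes it Horn. A function is Horn, or renamable Horn, if some CNF of that kind represents it.

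We use one classical property (McKinsey, 1943), and only in its easy direction.

**Lemma 2.1** *If $u$ and $w$ satisfy a Horn CNF, then so does $u\cap w$.*

**Proof:** Suppose $u\cap w$ falsifies a Horn clause. The negated variables of the clause are 1 in both $u$ and $w$. Its unnegated variable, if there is one, is 0 in at least one of them. So $u$ or $w$ falsifies the clause. ∎

### 2.2 Queries and Certificates

A membership query asks for the value of the target function on an assignment. An equivalence query proposes a formula from the class. The reply is `Yes` if that formula represents the target, and otherwise an assignment on which the two differ. The learner is deterministic and succeeds when it receives `Yes`.

**Definition 2.1** *Fix a class of CNF formulas. A set $Q\subseteq\{0,1\}^n$ is an $m$-certificate for $f$ if no formula of size at most $m$ in the class agrees with $f$ on all of $Q$. The class has* polynomial certificates *if there are polynomials $p,q$ with the following property. For all $m,n\ge1$, every $n$-variable function that has no formula of size at most $p(m,n)$ in the class has an $m$-certificate with at most $q(m,n)$ elements.*

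The requirement applies in particular to functions that the class cannot represent at all.

## 3 Certificates for Horn CNF

AFKS prove the following theorem with the same $q$ and with $p(m,n)=m(n+1)$. The smaller $p$ gives a stronger statement.

**Theorem 3.1** *Horn CNF has polynomial certificates with $p(m,n)=mn$ and $q(m,n)=\binom{m+1}{2}+m+1$.*

**Proof:** Let $f$ have no Horn CNF of size at most $mn$.

*Case 1.* Two positive assignments have a negative intersection. By Lemma 2.1 these three assignments form an $m$-certificate, and $3\le q(m,n)$.

*Case 2.* The positive assignments are closed under intersection. For a negative $u$ we define a Horn CNF $R_u$ of size at most $n$. If $u$ has no positive superset, let $R_u=(u\to\texttt{false})$. Otherwise $u$ has a least positive superset $u^*$, and we let $R_u=\bigwedge_{v\in u^*\setminus u}(u\to v)$. Either way,

$$w \text{ satisfies } R_u \iff u\not\subseteq w,\ \text{ or }\ u\subseteq s\subseteq w \text{ for some positive } s. \tag{1}$$

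In particular $f$ implies $R_u$.

For $i=1,\dots,m+1$ in turn, choose $u_i$ minimal under inclusion among the negative assignments that satisfy

$$H_i=\bigwedge_{l<i}R_{u_l}.$$

Such an assignment exists: $f$ implies $H_i$, and the two are not equivalent because $H_i$ is a Horn CNF of size at most $mn$.

For all $i<j$ there is a positive $s_{ij}$ with

$$u_i\cap u_j\subseteq s_{ij}\subseteq u_j. \tag{2}$$

If $u_i\subseteq u_j$, this follows from (1), since $u_j$ satisfies $R_{u_i}$. Otherwise $u_i\cap u_j$ is a proper subset of $u_i$, and it satisfies $H_i$ by Lemma 2.1. It is then positive by the minimality of $u_i$, and we take it as $s_{ij}$.

Let $Q$ consist of all the $u_i$ and $s_{ij}$, so that $|Q|\le q(m,n)$. If a CNF of size at most $m$ rejects every $u_i$, then one of its clauses is falsified by some $u_i$ and $u_j$ with $i<j$. These two agree on the variables of the clause, and by (2) the assignment $s_{ij}$ agrees with them there. So the CNF rejects the positive assignment $s_{ij}$. ∎

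**Remark 3.1** The $u_i$ play the role of the antecedents of the Guigues–Duquenne basis. Generating such sets from the bottom up is a standard idea in formal concept analysis (Ganter, 1984). The two kinds of witness in (2) also appear in Hellerstein and Kletenik (2013, Lemma 3 of the arXiv version), who derive them from lemmas of Arias and Balcázar.

## 4 An exponential lower bound for renamable Horn

The hard function is the not-all-equal function of three bits, with its first bit repeated $n-2$ times.

**Definition 4.1** *Let $n\ge3$ and $k=n-2$. Over the variables $x_1,\dots,x_k,y,z$, let $f$ be the function represented by*

$$F=\bigwedge_{i\ne j}(\bar x_i\vee x_j)\ \wedge\ \bigwedge_{i}\big[(x_i\vee y\vee z)\wedge(\bar x_i\vee\bar y\vee\bar z)\big].$$

*For $a\in\{0,1\}^k$, let $F_a$ consist of the clauses of $F$ that contain an $x$-literal made true by setting $x=a$.*

Thus $f=1$ exactly when $x_1=\dots=x_k$ and $(x_1,y,z)\notin\{000,111\}$. The size of $F$ is $k(k+1)$, so every $F_a$ has size less than $n^2$.

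**Lemma 4.1** *The function $f$ is not renamable Horn.*

**Proof:** Suppose some renaming of $f$ is Horn. By Lemma 2.1 its positive assignments are closed under intersection, and hence so is the set $S$ of their projections onto $(x_1,y,z)$. Before renaming, the only missing projections are $000$ and $111$. So $S$ consists of all triples except one complementary pair. One member $w$ of that pair has at least two zeros, and is therefore the intersection of two triples at Hamming distance 1 from it. Both of these lie in $S$ while $w$ does not, a contradiction. ∎

**Lemma 4.2** *Each $F_a$ is a renamable Horn CNF, and it agrees with $f$ on every assignment whose $x$-part is not $a$.*

**Proof:** Rename $z$ and every $x_i$ with $a_i=1$. Each clause of $F_a$ has an $x$-literal that was true under $a$, and this literal is now negative. The rest of the clause is now a single literal, or $y\vee\bar z$, or $\bar y\vee z$. So the renamed formula is Horn.

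Next let $w$ be an assignment with $x$-part $b\neq a$. If $w$ is positive, it satisfies $F$ and hence $F_a$. If $w$ is negative, choose $i$ with $b_i\ne a_i$. Then $w$ falsifies a clause of $F$ in which $x_i$ occurs. Indeed, if some $b_j\ne b_i$, it falsifies $\bar x_i\vee x_j$ or $\bar x_j\vee x_i$. Otherwise, being negative, it is all zeros or all ones, and falsifies $x_i\vee y\vee z$ or $\bar x_i\vee\bar y\vee\bar z$. The $x_i$-literal of the falsified clause is false under $b$ and therefore true under $a$. So the clause belongs to $F_a$, and $w$ falsifies $F_a$. ∎

**Theorem 4.3** *For every $n\ge3$ there is an $n$-variable function $f$ that is not renamable Horn, such that every $n^2$-certificate for $f$ with respect to renamable Horn CNF has at least $2^{n-2}$ elements.*

**Proof:** Take $f$ from Definition 4.1, which is not renamable Horn by Lemma 4.1. If $|Q|<2^{n-2}$, then some $a\in\{0,1\}^{n-2}$ is not the $x$-part of any member of $Q$. By Lemma 4.2, $F_a$ is a renamable Horn CNF that agrees with $f$ on $Q$, and its size is less than $n^2$. ∎

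Theorem 8.4 of AFKS asserts the bound $\frac13 2^{2n/3}$ for $n^6$-certificates when $n$ is a multiple of 3. It follows from Theorem 4.3, because every $n^6$-certificate is an $n^2$-certificate and $2^{n-2}>\frac13 2^{2n/3}$ for $n\ge3$.

**Corollary 4.4** *Renamable Horn CNF has no polynomial certificates. For $n\ge 3$, learning its formulas of size at most $n^2$ takes at least $2^{n-2}$ queries in the worst case, even if renamable Horn hypotheses of any size are allowed.*

**Proof:** The function $f$ has no renamable Horn formula of any size. So, whatever $p$ is, Definition 2.1 forces $q(n^2,n)\ge2^{n-2}$ for all $n\ge3$, and $q$ cannot be a polynomial.

For the second claim, answer all queries according to $f$. By Lemma 4.1 every equivalence query has a counterexample, so the learner never receives `Yes`. Each answer reveals $f$ on one assignment. By Theorem 4.3, any sequence of fewer than $2^{n-2}$ such answers is correct for some renamable Horn target of size at most $n^2$. ∎

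**Remark 4.1** In both statements $n^2$ can be replaced by $n+1$. The binary clauses of $F_a$ are the implications $x_i\to x_j$ with $a_i\le a_j$. Split the $x$-variables into two groups according to their value in $a$. For each nonempty group keep one ternary clause and, unless the group is a singleton, one cycle of implications through the group. If both groups are nonempty, also keep one implication between them. This leaves an equivalent subformula with at most $k+3=n+1$ clauses.

## 5 Conclusion

The paper derives the Horn and renamable Horn theorems of AFKS directly from the definitions. The only general fact used about Horn formulas is that their models are closed under intersection. The table compares the statements.

| Class | AFKS (2004) | This paper |
|---|---|---|
| Horn CNF, upper bound | $\binom{m+1}{2}+m+1$ with $p=m(n+1)$ | $\binom{m+1}{2}+m+1$ with $p=mn$ (Th. 3.1)\* |
| renamable Horn CNF, lower bound | $\frac13 2^{2n/3}$ for $m=n^6$ and $n$ a multiple of 3 | $2^{n-2}$ for $m\ge n+1$ and $n\ge3$ (Th. 4.3, Rem. 4.1) |

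\* The value $p=mn$ also follows from the work cited in Remark 3.1.

No certificate has more than $2^n$ elements. The worst-case certificate size of renamable Horn CNF is therefore $\Theta(2^n)$ whenever $m>n$. We have not determined how it grows when $m$ is much smaller than $n$.
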